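# Noise makes every learning algorithm self bounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A self bounding learning algorithm uses all of its training data and reports, along with its hypothesis, a reliable bound on the error of that hypothesis. For some algorithms no such bound can be tight. We show that this obstacle disappears when the labels are noisy. Assume that the loss is bounded, that the label set $Y$ is finite, and that each label is replaced by a random one with probability $\eta$. Using at most $\sqrt m$ unlabeled instances, we bound the error of the hypothesis that an arbitrary algorithm generates from $m$ examples. With probability $1-\delta$ the bound is correct and is tight to within $(\ln|Y|/\delta)^{1/4}(\eta m)^{-1/8}$, up to logarithmic factors. This holds at every sample size and requires neither stability nor a restriction on the hypothesis class. We then prove that all of the exponents are optimal, provided that $Y$ is at least polynomially large in $m$ and that general binary valued losses are allowed. The lower bound is based on linear regression near the interpolation threshold.

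## 1 INTRODUCTION

Freund [7] proposed that a learning algorithm should compute its own error bound after it has seen the data. Such a bound can exploit both the algorithm and the distribution at hand, and it does not withhold any examples from training. He constructed bounds of this kind for statistical query algorithms and for local search. Three questions were left open. Can the method be extended to general algorithms? Can the bound be computed by sampling a few runs, instead of enumerating them all? Is there a sense in which a self bounding algorithm can be optimal?

Later work has shown that the first question has no unconditional positive answer. There are algorithms whose error cannot be estimated from the training set to within a constant, even when the distribution of the instances is known [9, 10]. A typical example learns parities from just enough examples to leave about two consistent candidates. The data cannot tell whether the candidate that was chosen is perfect or useless.

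This example rests on a coincidence between the size of the sample and the size of the problem. A few more examples would settle the matter. When the labels are noisy, the number of examples that carry information is itself random, and fluctuates by about $\sqrt{\eta m}$. To defeat a self bounding algorithm, the coincidence would then have to persist throughout this range. In this paper we determine, up to logarithmic factors, how large an uncertainty can persist in this way.

In the first part of the paper we give a transformation that applies to any learning algorithm. It leaves the hypothesis unchanged, calls the algorithm as a black box on a few slightly corrupted copies of the training set, and uses a small unlabeled sample. Up to logarithmic factors, it reaches accuracy $\epsilon$ and reliability $\delta$ as soon as

$$m\ \ge\ \frac{\ln^2|Y|}{\eta\,\delta^2\epsilon^8}\,. \tag{1}$$

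In the second part we show that Equation (1) cannot be improved by more than logarithmic factors, by any method. The lower bound uses label sets of at least polynomial size and a loss that compares the label with a threshold. It also applies to ordinary binary classification when the noise replaces whole examples. We do not determine the best exponent for two labels when only the labels are noisy.

### 1.1 RELATION TO OTHER WORK

Freund's method was developed further by Langford and Blum [15]. Their bounds, like his, count the choices that the algorithm could have made, and need not be close to the true error. The noise model is that of Angluin and Laird [1], which was also the motivation for the statistical queries of Kearns [13].

The closest work is that of Gastpar, Nachum, Shafer and Weinberger [9, 10] and of Feldman, Kale, Raman, Talwar and Tewari [6]. They ask when the error of a known algorithm can be estimated from its training set, and they give examples in which it cannot. Their general sufficient conditions, like those of Kearns and Ron [14], restrict the algorithm through its stability, its VC dimension or the information in its output. We put no restriction on the algorithm. Garg et al. [8] also derive bounds from randomly labeled instances, but their bounds concern a hypothesis trained on the enlarged sample and need assumptions on how it fits that sample.

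Our upper bound combines several known ideas. The multiplicative update and its mistake bound are used as in Hardt and Rothblum [11]. Testing each hypothesis on examples that it has not yet seen is the progressive validation of Blum, Kalai and Langford [4]. Randomizing the amount of data in order to avoid ambiguous states goes back to Montanari [16]. Hiding artificial examples within the natural fluctuations of a sample is the idea of sample amplification [2].

In the lower bound, the use of codes to create a posterior with two modes follows Elder [5] and [9], and the signal is a sparse superposition code [12]. We also use the growth of the variance of least squares near interpolation, which is familiar from double descent [3]. The new elements are a lemma that produces ambiguity for an arbitrary observation channel (Lemma 6), and the use of interpolation to make $m$ examples act like $\sqrt{\eta m}$ examples without shrinking that ambiguity (Lemma 7).

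## 2 ERROR BOUNDS FOR ARBITRARY ALGORITHMS

Examples are pairs $(x,y)\in X\times Y$, where $X$ is a measurable space and $Y$ is a finite set with $|Y|\ge2$. The training set $S$ is a sequence of $m$ independent examples from an unknown distribution $\mathcal D$. An *unlabeled instance* is an independent draw from the marginal of $\mathcal D$ on $X$.

We identify a hypothesis with its loss function $\ell:X\times Y\to[0,1]$. For a classifier $h$, this is the indicator of $h(x)\ne y$. The error of the hypothesis is

$$\mathrm{err}(\ell)=\mathbf E_{(x,y)\sim\mathcal D}[\ell(x,y)].$$

A *learning algorithm* $\mathbf A$ is any measurable rule, possibly randomized, that maps training sets to hypotheses.

Let $\mathcal U$ be the distribution of an unlabeled instance paired with an independent uniform label. For $0<\eta\le1/2$ we say that $\mathcal D$ is *$\eta$-noisy* if

$$\mathcal D=(1-\eta)\mathcal D_0+\eta\,\mathcal U$$

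for some distribution $\mathcal D_0$. Equivalently, every label has conditional probability at least $\eta/|Y|$ at almost every instance. The noise may therefore depend on the instance, as long as it is bounded from below. We call an example *clean* if it came from $\mathcal D_0$ and *corrupted* if it came from $\mathcal U$.

**Definition 1** *A self bounding version of $\mathbf A$ outputs the hypothesis $\ell=\mathbf A(S)$ and a number $b$. It is $(\epsilon,\delta)$-accurate at noise rate $\eta$ if, for every $\eta$-noisy distribution,*

$$\mathbf P\big[\mathrm{err}(\ell)\le b\le \mathrm{err}(\ell)+2\epsilon\big]\ \ge\ 1-\delta .$$

*The probability is over the training set, the unlabeled instances and all internal randomness.*

The first inequality is soundness in the sense of [7], restricted to noisy distributions. The second says that the bound is tight. Both refer to the error of the hypothesis that was actually generated.

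Our transformation, **SB-Noise**, is given in Figure 1. It corrupts the training set one small batch at a time and retrains after each batch. Each of the resulting hypotheses can be tested on the batch that was just removed. The tests are used to fit a model $\mu(y|x)$ of the labels, starting from the most corrupted sample. The model is finally asked about the real hypothesis, for which no test examples remain. The parameters are

$$L=\left\lceil\frac{32\ln|Y|}{\delta\epsilon^2}\right\rceil,\qquad r=\left\lceil\frac8{\epsilon^2}\ln\frac{32L}{\delta}\right\rceil . \tag{2}$$

---

**Input:** a learning algorithm $\mathbf A$, a training set $S$, a source of unlabeled instances, and parameters $\epsilon,\delta$.

**Procedure Predict$(\ell)$:** draw $r$ new unlabeled instances $x$ and return the average of $\sum_y\mu(y|x)\ell(x,y)$ over them.

1. Set $S_0=S$ and $\ell_0=\mathbf A(S_0)$.
2. Draw $J$ uniformly from $\{0,\dots,L-1\}$. Draw disjoint sets $B_1,\dots,B_J\subseteq\{1,\dots,m\}$, each of size $r$, uniformly at random.
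3. For $t=1,\dots,J$, form $S_t$ from $S_{t-1}$ by replacing the examples at positions $B_t$ with new draws from $\mathcal U$. Set $\ell_t=\mathbf A(S_t)$, using new randomness for $\mathbf A$.
4. Initialize $\mu(y|x)=1/|Y|$. For $t=J,J-1,\dots,1$:

   (a) Set $v_t=$ **Predict**$(\ell_t)$.

   (b) Let $e_t$ be the average of $\ell_t$ over the original examples at positions $B_t$.

   (c) If $|e_t-v_t|>3\epsilon/4$, multiply $\mu(y|x)$ by $\exp\big(\epsilon\,\mathrm{sign}(e_t-v_t)\,\ell_t(x,y)\big)$ and normalize for each $x$.
5. Set $v_0=$ **Predict**$(\ell_0)$. Output $\ell_0$ and the bound $b=v_0+\epsilon$.

Figure 1: The self bounding algorithm **SB-Noise**.

---

The model is stored as the list of its updates, so evaluating it at one instance takes at most $L|Y|$ evaluations of loss functions.

**Theorem 2** *Let $\mathbf A$ be any learning algorithm, let $0<\epsilon,\delta<1$, and define $L$ and $r$ by Equation (2). If*

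$$\eta m\ \ge\ 64(Lr)^2\ln(4/\delta), \tag{3}$$

*then* **SB-Noise** *is $(\epsilon,\delta)$-accurate at noise rate $\eta$. It runs $\mathbf A$ at most $L$ times and uses at most $2Lr\le\sqrt m$ unlabeled instances.*

For the proof we consider the *long run*, which is the algorithm of Figure 1 with $J$ set to $L$. We call level $t$ *bad* if $|v_t-\mathrm{err}(\ell_t)|>\epsilon$. The first lemma shows that few of the levels $1,\dots,L$ are bad. It makes no use of the noise.

**Lemma 3** *In the long run, $\frac1L\sum_{t=1}^L\mathbf P[\text{level } t\text{ is bad}]\le3\delta/8$.*

**Proof:** The original examples at $B_t$ are independent of $\ell_t$. Thus, given $\ell_t$, the number $e_t$ is an average of $r$ independent variables in $[0,1]$ with mean $\mathrm{err}(\ell_t)$. Likewise $v_t$ is such an average, with conditional mean

$$\bar v_t=\mathbf E_x\sum_y\mu(y|x)\ell_t(x,y),$$

where $\mu$ is the current model. By Hoeffding's inequality, all $2L$ averages are within $\epsilon/4$ of their means, except with probability $4Le^{-r\epsilon^2/8}\le\delta/8$. Assume that they are.

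If level $t$ is bad then $|e_t-v_t|>3\epsilon/4$, so the model is updated. If the model is updated with sign $\sigma$, then $\sigma(\mathrm{err}(\ell_t)-\bar v_t)>\epsilon/4$. Consider the potential

$$\Phi=\mathbf E_x\,\mathrm{KL}\big(\mathcal D(\cdot|x)\,\|\,\mu(\cdot|x)\big).$$

It is non-negative, and initially it is at most $\ln|Y|$. By Hoeffding's lemma, an update changes it by

$$-\epsilon\sigma\,\mathrm{err}(\ell_t)+\mathbf E_x\ln\sum_y\mu(y|x)e^{\epsilon\sigma\ell_t(x,y)}
\ \le\ -\epsilon\sigma\big(\mathrm{err}(\ell_t)-\bar v_t\big)+\frac{\epsilon^2}8\ \le\ -\frac{\epsilon^2}8 .$$

There are therefore at most $8\ln|Y|/\epsilon^2\le\delta L/4$ updates, and at most as many bad levels. Adding the failure probability $\delta/8$ proves the lemma. ■

The second lemma shows that, because of the noise, the real hypothesis cannot behave very differently from the one at level $t$ of the long run.

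**Lemma 4** *Assume Equation (3) and let $\mathcal D$ be $\eta$-noisy. For every $t\in\{1,\dots,L\}$,*

$$\mathbf P[\text{level }0\text{ is bad}\mid J=L-t]\ \le\ 2\,\mathbf P[\text{level }t\text{ of the long run is bad}]+\delta/4 .$$

**Proof:** Let $J=L-t$. The pair $(\ell_0,v_0)$ is generated from $(S;B_1,\dots,B_J)$ by the same randomized procedure that generates the pair $(\ell_t,v_t)$ of the long run from $(S_t;B_{t+1},\dots,B_L)$. We compare these two inputs.

In both inputs the $J$ batches are uniformly placed, and they contain independent examples from $\mathcal D$. Let $k$ be the number of corrupted examples among the other $m'=m-Jr$ positions, counting those that the algorithm has replaced. Given $k$, the two inputs have the same distribution, since in both cases these examples occupy a uniformly random subset of the $m'$ positions.

Write $s=tr$ and $\nu=\eta m'$. In the first input $k$ has the law $\mathrm{Bin}(m',\eta)$. In the second it has the law $s+\mathrm{Bin}(m'-s,\eta)$. For $k\ge s$, the ratio of the second probability to the first is

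$$\prod_{i=0}^{s-1}\frac{k-i}{\eta(m'-i)}\ \ge\ \Big(\frac{k-s}{\nu}\Big)^s .$$

Set $\lambda=\sqrt{2\nu\ln(4/\delta)}$. By the Chernoff bound, the first law gives the event $k<\nu-\lambda$ probability at most $\delta/4$.

Equation (3) implies that $m'\ge m/2$ and that $s^2\le\nu/(32\ln(4/\delta))$. Hence $s(\lambda+s)\le\nu/2$. For $k\ge\nu-\lambda$ the ratio is then at least

$$\Big(1-\frac{\lambda+s}{\nu}\Big)^s\ \ge\ 1-\frac{s(\lambda+s)}\nu\ \ge\ \frac12 .$$

Summing over $k$ proves the lemma. ■

**Proof of Theorem 2:** Average Lemma 4 over $t$ and apply Lemma 3. Level $0$ is bad with probability at most $2(3\delta/8)+\delta/4=\delta$. When it is not bad, $b=v_0+\epsilon$ satisfies both inequalities of Definition 1. The algorithm calls $\mathbf A$ a total of $J+1$ times and draws $(2J+1)r$ unlabeled instances. ■

### 2.1 DISCUSSION

The model $\mu$ need not be a good predictor, and it need not be close to $\mathcal D$. It only has to be right about the kind of hypotheses that $\mathbf A$ generates from samples close to $S$. These hypotheses play the role of the hypothesis span in [7]. The span may be enormous, but Lemma 3 shows that only $O(\ln|Y|/\epsilon^2)$ of the members that we sample can surprise the model.

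Neither the noise nor the unlabeled instances can be dropped in general. Without noise, the examples of [9] rule out small constant accuracy even under a known marginal. For an unknown marginal, Feldman et al. [6] give a rule that selects a coordinate of $x$ whose mean cannot be estimated to small constant accuracy. Use that coordinate as a classifier and let the clean label be $0$. The noisy labels are then independent of the instances, and the error is $\eta/2$ plus $1-\eta$ times the unknown mean.

The rate in Theorem 2 is slow. A holdout set gives accuracy of order $m^{-1/2}$, with logarithmic dependence on $1/\delta$, but it does so for a different hypothesis. It is natural to suspect that the eighth power in Equation (1) is an artifact of joining two lemmas. The next section shows that it is not.

## 3 A MATCHING LOWER BOUND

An *estimator* is any randomized function of the training set. It may depend on the learning algorithm, on $\eta$ and on the marginal distribution, so it has no use for unlabeled instances. An $(\epsilon,\delta)$-accurate bound $b$ gives the estimator $b-\epsilon$, which is within $\epsilon$ of the error with probability $1-\delta$. In this section $c$ and $C$ denote positive absolute constants, whose values may change from one occurrence to the next.

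**Theorem 5** *There are constants $c,C>0$ for which the following holds. Let $0<\eta\le1/2$, $\eta m\ge C$ and $0<\epsilon\le c$, and let $1\le R\le m$ be an integer. There are sets $X$ and $Y$ with $|X|=m^4$ and $|Y|\le m^{11R}$, and a deterministic learning algorithm $\mathbf A$ with $\{0,1\}$-valued losses, such that every estimator $\hat e$ satisfies*

$$\mathbf P\big[\,|\hat e-\mathrm{err}(\mathbf A(S))|>\epsilon\,\big]\ \ge\ c\,\min\left\{1,\ \frac{R}{\epsilon^4\sqrt{\eta m}}\right\}$$

*for some $\eta$-noisy distribution with uniform marginal on $X$. This remains true if the estimator is told which examples are corrupted.*

The integer $R$ is $\ln|Y|$ up to a factor of order $\ln m$. For $\delta<c$, the theorem therefore shows that Equation (1) is necessary up to logarithmic factors. The algorithm $\mathbf A$ is not computationally efficient.

The proof has three steps. We first show how to make some hidden variable ambiguous. We then embed the hidden variables in a regression problem, in such a way that the ambiguity affects the error of a hypothesis. Finally we make the problem finite.

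### 3.1 CREATING AMBIGUITY

Let $d\ge1$ and $M=\lceil e^{100d}\rceil$. Let $\theta=(\theta_1,\dots,\theta_K)$ be uniform on $\{1,\dots,M\}^K$. We reveal a list of candidates for each coordinate, as follows.

Draw $u$ uniformly from $[0,d]$ and $u_1,\dots,u_K$ uniformly from $[0,110d]$, and set $s_k=u+u_k$. Give each pair $(k,q)$ an exponential lifetime $E_{k,q}$ with mean one. All of these variables are independent of each other and of $\theta$. Define

$$\Lambda_k(s)=\{\theta_k\}\cup\{q: E_{k,q}>s\},\qquad \Lambda_k=\Lambda_k(s_k).$$

Let $O$ be an observation that, given $\theta$, is independent of the variables just introduced. A list has the same likelihood under each of its members. The posterior of $\theta$ given $O$ and the lists is therefore the posterior given $O$, restricted to $\Lambda_1\times\dots\times\Lambda_K$ and normalized. It does not change if we also reveal the $s_k$ and the times at which candidates left the lists. We denote its marginals by $\pi_k(q)$ and $\pi_{kl}(q,q')$. A pair $(k,q)$ is *ambiguous* if $1/4\le\pi_k(q)\le1/2$.

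**Lemma 6** *Suppose that for every $k$, the mutual information between $\theta_k$ and $O$, given the other coordinates of $\theta$, is at most $d$ nats. Then an ambiguous pair exists with probability at least $c\min\{1,K/d\}$.*

**Proof:** Let $F_k$ be the event that $(k,\theta_k)$ is ambiguous. Equivalently, the odds against the true candidate,

$$W=\frac{1-\pi_k(\theta_k)}{\pi_k(\theta_k)},$$

lie in $[1,3]$. We apply the second moment method to the number $N$ of events $F_k$ that occur.

*The first moment.* Fix $k$. We keep $O$, $u$ and the other lists fixed, and follow the posterior as the list $\Lambda_k(s)$ shrinks with $s$. Given $\theta$, the odds have the form

$$W(s)=\sum_{q\ne\theta_k}w_q\,\mathbf 1\{E_{k,q}>s\}, \tag{4}$$

where the weights $w_q\ge0$ do not depend on the lifetimes of coordinate $k$.

The list $\Lambda_k(d)$ carries at most $d$ nats about $\theta_k$. Indeed, its conditional law has divergence $d$ from the law that includes every candidate independently with probability $e^{-d}$. The observation and the other lists carry at most $d$ more, because they are independent of $\Lambda_k(d)$ given $\theta_k$. By Fano's inequality, the best guess of $\theta_k$ at time $d$ is right with probability at most $(2d+\ln2)/(100d)\le0.03$. The largest posterior weight at that time is thus below $1/4$ with probability at least $0.88$.

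At time $105d$ the list is a singleton, except with probability $Me^{-105d}<0.02$. Let $\tau$ be the first time from $d$ on at which some weight is at least $1/4$. We have shown that $d<\tau\le105d$ with probability at least $1/2$.

On this event, a single candidate of weight less than $1/4$ is removed at time $\tau$. The leading candidate then has weight in $[1/4,1/3)$. Given what has been observed, it is the true candidate with probability at least $1/4$, in which case $2<W(\tau)\le3$.

The remaining lifetimes are again exponential, so during the next $1/4$ time unit $W$ loses in expectation at most a quarter of its value. By Markov's inequality it keeps at least half of its value, and so stays in $[1,3]$, with probability at least $1/2$.

The expected time in $[d,110d]$ during which $W\in[1,3]$ is therefore at least $\frac12\cdot\frac14\cdot\frac12\cdot\frac14=\frac1{64}$. Given $u$, the time $s_k$ is independent of this process, and is uniform on an interval of length $110d$ that contains $[d,110d]$. Hence

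$$\mathbf P[F_k]\ge c/d. \tag{5}$$

*Pairs that are nearly independent.* Write

$$\Delta_{kl}(q,q')=\pi_{kl}(q,q')-\pi_k(q)\pi_l(q').$$

Let $k\ne l$, and suppose that $F_k$ and $F_l$ occur and that $|\Delta_{kl}(\theta_k,\theta_l)|\le1/32$. Then $\pi_{kl}(\theta_k,\theta_l)\in[1/32,1/2]$ and $\pi_l(\theta_l)-\pi_{kl}(\theta_k,\theta_l)\in[3/32,1/2]$. It follows that

$$W_{k|l}=\frac{\pi_l(\theta_l)-\pi_{kl}(\theta_k,\theta_l)}{\pi_{kl}(\theta_k,\theta_l)}\in\Big[\frac3{16},16\Big],$$

and the same holds for $W_{l|k}$.

Now $W_{k|l}$ is the odds against the true $\theta_k$ when $\theta_l$ is known, so it does not depend on $\Lambda_l$. Condition on $\theta$, $O$, $u$ and the lists other than $k$ and $l$. Then $W_{k|l}$ and $W_{l|k}$ are independent. Each is a process of the form (4), evaluated at a time that is uniform on an interval of length $110d$.

Once such a process is at most $16$, its remaining integral has expectation at most $16$. It therefore spends expected time at most $256/3<110$ in $[3/16,16]$. We conclude that

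$$\mathbf P\big[F_k,\ F_l,\ |\Delta_{kl}(\theta_k,\theta_l)|\le1/32\big]\le1/d^2 . \tag{6}$$

*Pairs that are correlated.* Regard $s=(s_1,\dots,s_K)$ as a deterministic vector and set

$$f_k(s)=\mathbf E\sum_q\pi_k(q)^2\in[0,1].$$

This is a polynomial in $e^{-s_1},\dots,e^{-s_K}$. As $s_l$ grows, an observer who does not know $\theta$ sees each $q'\in\Lambda_l$ removed at rate $1-\pi_l(q')$. The removal changes $\pi_k(q)$ by $-\Delta_{kl}(q,q')/(1-\pi_l(q'))$. Since $\sum_{q'}\Delta_{kl}(q,q')=0$, the linear terms cancel, and

$$\frac{\partial f_k}{\partial s_l}=\mathbf E\sum_{q,q'}\frac{\Delta_{kl}(q,q')^2}{1-\pi_l(q')}\ \ge\ \mathbf E\,\Delta_{kl}(\theta_k,\theta_l)^2 .$$

Terms with $\pi_l(q')=1$ are read as zero. The formula also holds for $l=k$.

At $s_l=u+u_l$, the sum of these derivatives over $l$ is the derivative of $f_k$ with respect to $u$. Its average over $u\in[0,d]$ is at most $1/d$. By Markov's inequality,

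$$\sum_{l\ne k}\mathbf P\big[|\Delta_{kl}(\theta_k,\theta_l)|>1/32\big]\le1024/d . \tag{7}$$

Equations (5), (6) and (7) give

$$\mathbf EN\ge cK/d,\qquad \mathbf EN^2\le\mathbf EN+K^2/d^2+1024K/d .$$

The lemma follows from $\mathbf P[N>0]\ge(\mathbf EN)^2/\mathbf EN^2$. ■

### 3.2 REGRESSION NEAR THE INTERPOLATION THRESHOLD

To use Lemma 6 we want each hidden variable to have a large effect on the distribution, while the sample carries little information about it. Normally an effect of size $\alpha$ costs $\alpha^2m$ nats. We reduce this cost to about $\alpha^2w$, where $w=\sqrt{\eta m}$, by adding nuisance parameters that use up all but $O(w)$ of the examples.

Fix $0<\alpha\le1$ with $\alpha^2w\ge1$, and set

$$K=R\lfloor\alpha^{-2}\rfloor,\qquad d=3\alpha^2w .$$

Draw $\theta$ and the lists as in Section 3.1. Split $\{1,\dots,K\}$ into equal groups $I_1,\dots,I_R$.

A *Gaussian example* has independent standard normal features $z\in\mathbb R^p$ and $g\in\mathbb R^{K\times M}$, and responses

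$$y_i=\langle\beta_i,z\rangle+\alpha\sum_{k\in I_i}g_{k,\theta_k}+\xi_i,\qquad i=1,\dots,R. \tag{8}$$

Here $\beta_i\in\mathbb R^p$, and the $\xi_i$ are independent standard normal variables. The last two terms together have variance $\sigma^2=1+\alpha^2\lfloor\alpha^{-2}\rfloor\in[1,2]$.

Consider $n=p+j$ such examples. Let $Z$ be the $n\times p$ matrix of the features $z$. Let $G_{k,q}\in\mathbb R^n$ and $\mathbf y_i\in\mathbb R^n$ be the columns of the other features and of the responses, and put $\mathbf e_i=\mathbf y_i-Z\beta_i$. With $Z^+=(Z^\top Z)^{-1}Z^\top$, the least squares estimate is

$$\hat\beta_i=Z^+\mathbf y_i=\beta_i+Z^+\mathbf e_i .$$

Let the columns of the $n\times j$ matrix $V$, chosen as a function of $Z$, be an orthonormal basis for the complement of the column space of $Z$. We take as the observation $O$ the collection of all vectors $V^\top G_{k,q}$ and $V^\top\mathbf y_i=V^\top\mathbf e_i$.

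The learning rule computes the posterior of $\theta$ given $O$ and the lists. If there is no ambiguous pair, it outputs the zero loss function. Otherwise it takes the first ambiguous pair $(k,q)$, finds the group $I_i$ that contains $k$, and outputs

$$\ell=\mathbf 1\big\{\langle Z^+G_{k,q},z\rangle<0\ \text{ and }\ y_i>\langle\hat\beta_i,z\rangle\big\}. \tag{9}$$

Let $\psi$ be the expected value of the output on a new example from Equation (8).

We first analyze this rule in the *flat model*. There $\theta$, the lists, the features and the variables $\xi$ are drawn as above. The vectors $\hat\beta_i$ are drawn from $N(0,m^4I)$, independently of all of these, and we define $\beta_i=\hat\beta_i-Z^+\mathbf e_i$.

**Lemma 7** *Suppose that $\alpha^2w\ge C$, that $w\le j\le6w$, and that $m/4\le p\le n\le m$. In the flat model, every randomized function $\hat\psi$ of the $n$ examples and the lists satisfies*

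$$\mathbf P\big[|\hat\psi-\psi|\ge\alpha/120\big]\ \ge\ c\min\{1,K/d\}.$$

**Proof:** By rotation invariance, $O$ is distributed as $j$ examples from Equation (8) without the features $z$, and $(\theta,\Lambda,O)$ is independent of $Z$.

Let $P=ZZ^+$. Since $\mathbf y_i=Z\hat\beta_i+VV^\top\mathbf e_i$, the data are determined by $O$, $Z$, the vectors $PG_{k,q}$ and the vectors $\hat\beta_i$. The last three are jointly independent of $(\theta,\Lambda,O)$. Thus $\pi$ is also the posterior of $\theta$ given all of the data and the lists.

Given the other coordinates of $\theta$, compare the law of $O$ with the law in which term $k$ is deleted from Equation (8). The divergence is $\alpha^2j/2\le d$, and this bounds the conditional mutual information. By Lemma 6, an ambiguous pair exists with probability at least $c\min\{1,K/d\}$.

We next show that $\psi$ reveals whether the chosen candidate is the true one. On a new example, $y_i-\langle\hat\beta_i,z\rangle$ equals $-\langle Z^+\mathbf e_i,z\rangle$ plus an independent normal variable of variance $\sigma^2$. Write $G=G_{k,q}$, $\mathbf e=\mathbf e_i$ and $\Gamma=(Z^+)^\top Z^+$. The formula for the probability of a Gaussian quadrant gives

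$$\psi=\frac14+\frac{\arcsin\rho}{2\pi},\qquad 
\rho=\frac{G^\top\Gamma\mathbf e}{\sqrt{G^\top\Gamma G}\,\sqrt{\mathbf e^\top\Gamma\mathbf e+\sigma^2}}\,. \tag{10}$$

Let $T=\mathrm{tr}\,\Gamma=\mathrm{tr}(Z^\top Z)^{-1}$ and $T_2=\mathrm{tr}\,\Gamma^2=\mathrm{tr}(Z^\top Z)^{-2}$. We use two standard facts about the inverse Wishart distribution (see [17] for the moments). Each diagonal entry of $(Z^\top Z)^{-1}$ is the reciprocal of a $\chi^2$ variable with $j+1$ degrees of freedom, and for $j>3$,

$$\mathbf ET_2=\frac{p(n-1)}{j(j-1)(j-3)} .$$

Each of the $\chi^2$ variables exceeds $2(j+1)$ with probability at most $2/(j+1)$. Except with probability $4/(j+1)$, at most half of them do so, and then $T\ge p/(5j)$. By Markov's inequality, $T_2\le48p^2/j^3$ with probability at least $3/4$. Since $j\le6\sqrt m$ and $w$ is large, it follows that with probability at least $1/2$,

$$T\ge1\quad\text{and}\quad T_2\le1200\,T^2/j . \tag{11}$$

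Let $\mathcal G$ be the event that Equation (11) holds and that an ambiguous pair exists. These two conditions are independent, so $\mathbf P[\mathcal G]\ge c\min\{1,K/d\}$.

Condition on $Z$, $\theta$, $\Lambda$ and $O$, within $\mathcal G$. This fixes the pair $(k,q)$. The vector $PG$ is still standard normal in the column space of $Z$, and

$$P\mathbf e=\alpha\mathbf 1\{\theta_k=q\}\,PG+\sigma'G',$$

where $G'$ is an independent standard normal vector in the same space and $\sigma'^2=\sigma^2-\alpha^2\mathbf 1\{\theta_k=q\}$. Note that $\Gamma=P\Gamma P$. Each of the three forms below has variance $O(T_2)$. By Chebyshev's inequality and Equation (11),

$$G^\top\Gamma G\in[T/2,2T],\qquad \mathbf e^\top\Gamma\mathbf e\in[T/2,4T],\qquad|\sigma'G^\top\Gamma G'|\le\alpha T/100, \tag{12}$$

except with probability $O(1/(\alpha^2j))$. This probability is at most $1/8$ when the constant in the lemma is large enough.

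Under Equation (12), the denominator of $\rho$ lies between $T/2$ and $\sqrt{12}\,T$. Therefore $\rho\ge0.14\alpha$ if $\theta_k=q$, and $\rho\le0.02\alpha$ otherwise. By Equation (10), there is a number $\psi_0$, depending only on $\alpha$, such that $\psi\ge\psi_0+\alpha/120$ in the first case and $\psi\le\psi_0-\alpha/120$ in the second.

The event $\mathcal G$ is determined by the data and the lists. On this event, each of the two cases has posterior probability at least $1/4$. The guess that $\theta_k=q$ exactly when $\hat\psi>\psi_0$ is thus wrong with conditional probability at least $1/4$. If the guess is wrong and Equation (12) holds, then $|\hat\psi-\psi|\ge\alpha/120$. This happens with probability at least $(1/4-1/8)\mathbf P[\mathcal G]$. ■

### 3.3 THE FINITE CONSTRUCTION

**Proof of Theorem 5:** We may assume that $\epsilon\ge w^{-1/4}$. At this value the claimed probability is already a constant, and the claim for smaller $\epsilon$ follows from it. Set

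$$\alpha=300\epsilon,\qquad p=\lfloor(1-\eta)m-3w\rfloor .$$

For suitable constants in the theorem, we have $\alpha\le1$ and $p\ge m/4$, and $\alpha^2w$ is as large as Lemma 7 requires.

*The distribution.* Let $X=\{1,\dots,m^4\}$. Draw a *table* that assigns to each $x\in X$, independently, standard normal features $(z,g)$ and a uniform vector $\omega\in[0,1)^R$. Draw $\theta$ and the lists as before, and draw each $\beta_i$ independently from $N(0,m^4I)$. The label set is

$$Y=\{-m^8,\dots,m^8\}^R\times\{1,\dots,m^2\}.$$

We call the last coordinate of a label its *tag*.

To draw from $\mathcal D_0$, choose $x$ uniformly and generate responses from its features by Equation (8). Coordinate $i$ of the label is $\lfloor m^3y_i\rfloor$, clipped to the allowed range, and the tag is $1$. Let $\mathcal D=(1-\eta)\mathcal D_0+\eta\,\mathcal U$.

*The algorithm.* The algorithm knows the table and the lists. It converts a label back into responses $\tilde y_i$ by adding $\omega_i$ to coordinate $i$ and dividing by $m^3$. It keeps the examples whose tag is $1$. If their number is $p+j$ with $w\le j\le6w$, it applies the rule of Section 3.2, with $\tilde y$ in place of $y$ both in the training data and in Equation (9). Otherwise it outputs the zero loss function. As before, $\psi$ denotes the expectation of the output under Equation (8).

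We now bound the probability of failure when the table, the lists, $\theta$ and $\beta$ are all random. The estimator may depend on the table and the lists.

*The error is close to $\psi$.* Let $\kappa$ be the probability, given $\theta$ and $\beta$, that some response of a new Gaussian example is clipped. Since $\mathbf Ey_i^2\le2m^5$, we have $\mathbf E\kappa\le2m^{-4}$. Apart from clipping, the conditional density of $\tilde y_i$ is the normal density of $y_i$ averaged over cells of length $m^{-3}$. The two are within $m^{-3}$ in total variation.

Condition on $\theta$, $\beta$, the lists, the sample, and the rows of the table that occur in the sample. The remaining rows are independent. Each contributes to $\mathbf E_{\mathcal D_0}\ell$ a term in $[0,1]$ whose mean is within $m^{-3}+\kappa$ of $\psi$. There are at least $m^4-m$ such rows. By the inequalities of Markov and Chebyshev,

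$$|\mathbf E_{\mathcal D_0}\ell-\psi|\le3/m \tag{13}$$

except with probability $O(1/m)$.

The estimator can compute $\mathbf E_{\mathcal U}\ell$. Define

$$\hat\psi=\frac{\hat e-\eta\,\mathbf E_{\mathcal U}\ell}{1-\eta}.$$

If $|\hat e-\mathrm{err}(\ell)|\le\epsilon+1/m$ and Equation (13) holds, then $|\hat\psi-\psi|\le2\epsilon+5/m<\alpha/120$. Here we used $\epsilon\ge m^{-1/8}$.

*The experiment is close to the flat model.* The number $n$ of clean examples has mean $(1-\eta)m$ and variance at most $w^2$. With probability at least $3/4$, therefore, $j=n-p$ lies in $[w,6w]$. Condition on such an $n$. We make three changes to the joint distribution of the parameters and the data. Each costs $O(1/m)$ in total variation.

1. We assume that the sampled instances are distinct, that no corrupted example has tag $1$, and that no sampled response is clipped. The corrupted examples and the unused rows of the table then serve only as independent randomness for the estimator.
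2. We replace the responses $\tilde y$ of the clean examples by the responses $y$. This costs at most $mRm^{-3}\le1/m$. The label and the vector $\omega$ of a clean example are functions of $\tilde y$, so this accounts for everything that the estimator sees.
3. Given all variables other than $\beta$, the vector $\hat\beta_i$ has the law $N(Z^+\mathbf e_i,m^4I)$. We replace this law by $N(0,m^4I)$, keeping the relation $\beta_i=\hat\beta_i-Z^+\mathbf e_i$. Since $\mathbf E\|Z^+\mathbf e_i\|^2=\sigma^2p/(j-1)\le m$, this costs at most $\sqrt{Rm}/m^2\le1/m$.

The result is the flat model. By Lemma 7,

$$\mathbf P\big[|\hat e-\mathrm{err}(\ell)|>\epsilon+1/m\big]\ \ge\ c\min\{1,K/d\}-O(1/m).$$

Now $K/d\ge R/(6\alpha^4w)\ge1/(6\sqrt m)$. The last term is therefore absorbed, and the right side is at least $c\min\{1,R/(\epsilon^4w)\}$.

*Fixing the algorithm.* For each table and each choice of lists, take the estimator with values in $\{0,1/m,\dots,1\}$ that minimizes the conditional probability of an error larger than $\epsilon+1/m$. This is a choice among finitely many functions, and randomization cannot improve on it. The bound just proved applies to this choice. Hence there are a table and lists for which the bound holds conditionally, for every estimator with values in the grid. These define $\mathbf A$.

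Any other estimator can be clipped to $[0,1]$ and rounded to the grid, which increases its error by at most $1/m$. Its probability of erring by more than $\epsilon$ thus satisfies the bound on average over $(\theta,\beta)$, and so also for some value of $(\theta,\beta)$. ■

The two theorems also settle a problem about binary classifiers that involves no unlabeled data.

**Corollary 8** *Consider binary classification with the zero-one loss over a finite instance space $\Omega$ with $|\Omega|\le m^{15}$. Suppose that each example is replaced, with probability $\eta\le1/2$, by a uniform element of $\Omega\times\{0,1\}$, and that $\eta m\ge C$. Fix a sufficiently small constant $\delta$. In the worst case over $\Omega$ and over learning algorithms, the best accuracy of a self bounding version is $(\eta m)^{-1/8}$, up to factors logarithmic in $m$.*

**Proof:** For the upper bound, apply Theorem 2 with $X$ a single point and $Y=\Omega\times\{0,1\}$.

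For the lower bound, apply Theorem 5 with $R=1$ and let $\Omega=X\times Y$. Give every clean example the binary label $0$, and use the loss function $\ell$ as the classifier. Its zero-one error is $(1-\eta)\mathbf E_{\mathcal D_0}\ell+\eta/2$, which differs from $\mathrm{err}(\ell)$ by a known amount. An estimator that is told which examples are corrupted can simulate the binary labels. ■

## 4 CONCLUSIONS AND SUGGESTED FUTURE DIRECTIONS

For noisy labels, and with a small unlabeled sample, the three questions of the introduction have positive answers. Every learning algorithm has a self bounding version whose bound converges to the true error. The bound is computed from a number of runs that is independent of the size of the hypothesis span. Its worst-case rate is optimal up to logarithmic factors when large label sets and general losses are allowed.

The main open problem is the exponent for two labels under label noise alone. Theorem 2 applies to that case, but the construction of Section 3 needs labels that are precise enough to act as linear measurements. It is possible that a fixed label set allows a faster rate.

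The constants in Theorem 2 are too large for practical use. However, the proof uses the mistake bound only to limit the number of updates, and that number is observed during the run. It would be useful to have a version of **SB-Noise** that reports a smaller slack when it sees few updates.

## References

[1] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

[2] B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *International Conference on Machine Learning*, 2020.

[3] M. Belkin, D. Hsu, S. Ma, and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *Proceedings of the National Academy of Sciences*, 116(32):15849–15854, 2019.

[4] A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *Conference on Computational Learning Theory*, 1999.

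[5] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

[6] V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

[7] Y. Freund. Self bounding learning algorithms. In *Conference on Computational Learning Theory*, 1998. Revised manuscript, 2000.

[8] S. Garg, S. Balakrishnan, J. Z. Kolter, and Z. C. Lipton. RATT: Leveraging unlabeled data to guarantee generalization. In *International Conference on Machine Learning*, 2021.

[9] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.

[10] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

[11] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *Symposium on Foundations of Computer Science*, 2010.

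[12] A. Joseph and A. R. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Transactions on Information Theory*, 58(5):2541–2557, 2012.

[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[14] M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11(6):1427–1453, 1999.

[15] J. Langford and A. Blum. Microchoice bounds and self bounding learning algorithms. *Machine Learning*, 51(2):165–179, 2003.

[16] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

[17] D. von Rosen. Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 15(2):97–109, 1988.
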